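# A SHORT PROOF OF ROOT-$n$ CONVERGENCE FOR CONSTRAINED PARTIAL LINEAR REGRESSION SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the root-$n$ expansion of Meyer (2018a) for the linear coefficients in a partial linear model fitted with monotone or convex splines. As in that paper, we assume independent sampling, smooth conditional means, a non-degenerate design, a bounded mesh ratio, and constraints that hold strictly. Second-moment calculations show that the ordinary least-squares fit has the required expansion and that it satisfies every constraint with probability tending to one. No theory of cone projections is needed. For splines of order $q$, the number of knots can grow at any rate strictly between $n^{1/(4q)}$ and $n^{1/(2q-2)}$, which includes the optimal rate of the original theorem.

*Key words and phrases:* Constrained estimation, convergence rates, convex regression, least squares, monotone regression.

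## 1. Introduction

Let $(y_i,t_i,\boldsymbol x_i)$, $i=1,\ldots,n$, be independent copies of $(Y,T,\boldsymbol X)$, where
$$Y=f(T)+\boldsymbol X^\top\boldsymbol\beta+\varepsilon. \tag{1.1}$$
Here $T\in[0,1]$, $\boldsymbol X\in\mathbb R^p$, and the error has mean zero and is independent of $(T,\boldsymbol X)$. Both components are fitted by least squares, with the estimate of $f$ restricted to monotone or convex splines. The question is whether $\hat{\boldsymbol\beta}$ converges at rate $n^{-1/2}$ when the knots are chosen optimally for $f$.

Without constraints, Chen (1988) answered this for piece-wise polynomials, and Donald and Newey (1994) treated general series estimators. For monotone $f$, Huang (2002) studied the unsmoothed estimator and Lu (2010) a spline sieve estimator. Meyer (2018a, Theorem 4) gave an expansion of $\hat{\boldsymbol\beta}$ for quadratic monotone and cubic convex splines when the constraints hold strictly. The methods were extended to additive models by Meyer (2018b) and Liao and Meyer (2019). The argument in Meyer (2018a), the only one we know for this expansion, analyzes the random face of the constraint cone on which the fit lands.

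We analyze only the unconstrained fit, and show that it is feasible with probability tending to one. The principle that strict shape constraints eventually stop binding is well known; see Mammen (1991) for kernel estimators, Wang and Xue (2015) for additive splines, and Chetverikov and Wilhelm (2015) for instrumental variables. Our treatment of the unconstrained coefficients is a condensed form of the standard one in Chen (1988) and Donald and Newey (1994). What we add is that the mean squared error bound from that calculation is already strong enough to verify all the constraints. Thus Meyer's theorem needs neither the geometry of the cone nor a sharp uniform convergence theorem for splines.

Section 2 defines the estimator. Section 3 states the assumptions and proves the theorem, and Section 4 deduces asymptotic normality. The two proofs are compared in Section 5.

## 2. Spline Estimation

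Given knots $0=\xi_1<\cdots<\xi_K=1$, let $\mathcal S$ be the space of functions in $C^{q-2}[0,1]$ that are polynomials of degree less than $q$ between knots. Its dimension is $K+q-2$. The shape of $s\in\mathcal S$ is imposed as $\boldsymbol\alpha(s)\ge\boldsymbol 0$, with $\boldsymbol\alpha(s)\in\mathbb R^m$ as follows.

| Shape | $q$ | $\boldsymbol\alpha(s)$ | Unrestricted terms |
|---|---|---|---|
| increasing | 3 | $s'(\xi_1),\ldots,s'(\xi_K)$ | $1$ |
| convex | 4 | $s''(\xi_1),\ldots,s''(\xi_K)$ | $1,\ t$ |
| increasing and convex | 4 | $s''(\xi_1),\ldots,s''(\xi_K),\ s'(0)$ | $1$ |

Up to positive factors, these are the constrained coefficients in the I-spline and C-spline bases of Ramsay (1988) and Meyer (2008). Decreasing and concave shapes reduce to these by reflection.

Let $\boldsymbol W$ have rows $\boldsymbol x_i^\top$ and put $\theta_i=f(t_i)$, so that $\boldsymbol y=\boldsymbol\theta+\boldsymbol W\boldsymbol\beta+\boldsymbol\varepsilon$. The unconstrained estimator $(\tilde f,\tilde{\boldsymbol\beta})$ minimizes $\sum_i[y_i-s(t_i)-\boldsymbol x_i^\top\boldsymbol b]^2$ over $s\in\mathcal S$ and $\boldsymbol b\in\mathbb R^p$. The constrained estimator $(\hat f,\hat{\boldsymbol\beta})$ does so subject to $\boldsymbol\alpha(s)\ge\boldsymbol 0$. The vectors $\tilde{\boldsymbol\theta}$ and $\hat{\boldsymbol\theta}$ contain the values of $\tilde f$ and $\hat f$ at the $t_i$.

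For $J\subseteq\{1,\ldots,m\}$, let $\boldsymbol P_J$ be the orthogonal projection onto
$$\{(s(t_1),\ldots,s(t_n))^\top:\ s\in\mathcal S,\ \alpha_j(s)=0\text{ for }j\notin J\}.$$
The face selected by the constrained fit is $J_n=\{j:\alpha_j(\hat f)>0\}$. We write $\boldsymbol P=\boldsymbol P_{\{1,\ldots,m\}}$ and $\boldsymbol Q=\boldsymbol I-\boldsymbol P$. Unlike $\boldsymbol P_{J_n}$, these depend only on $\boldsymbol t=(t_1,\ldots,t_n)^\top$.

## 3. Rates of Convergence

Let $\boldsymbol h(t)=\mathrm E(\boldsymbol X|T=t)$, $\Sigma_t=\mathrm{cov}(\boldsymbol X|T=t)$, and $\Sigma=\mathrm E(\Sigma_T)$. The number of knots $K$ depends on $n$.

**(A1)** $T$ has a density $g$ with $0<g_0\le g\le g_1<\infty$ on $[0,1]$.

**(A2)** $f\in C^q[0,1]$.

**(A3)** For a fixed $M$, all knot spacings lie in $[1/(MK),\,M/K]$. Also, $K^{4q}/n\to\infty$ and $K^{2q-2}/n\to0$.

**(A4)** $\mathrm{var}(\varepsilon)=\sigma^2<\infty$.

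**(A5a)** For some $\epsilon>0$, $f^{(q-2)}\ge\epsilon$ on $[0,1]$. In the increasing and convex case, also $f'(0)\ge\epsilon$.

**(A5b)** $\Sigma_0\preceq\Sigma_t\preceq\Sigma_1$ for all $t$, where $\Sigma_0$ and $\Sigma_1$ are positive definite.

**(A6)** The components of $\boldsymbol h$ are in $C^q[0,1]$.

These conditions hold in the setting of Meyer (2018a), where two assumptions carry the label (A5). There, (A1) is phrased through the limit of the empirical distribution of the $t_i$, which is equivalent under the sampling model (1.1), and the lower bound on the spacings is misprinted. That paper also assumes fourth moments and takes $K$ of order $n^{1/(2q+1)}$. This choice satisfies (A3), since $2q-2<2q+1<4q$.

We use $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, and $C$ for constants not depending on $n$. The first lemma is the textbook approximation bound for splines (see Schumaker (2007, Chap. 6)). A proof is included in the Appendix.

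**Lemma 1.** *Under (A3), for $\phi\in C^q[0,1]$ and $K\ge q$ there is a $\phi_0\in\mathcal S$ with $\|\phi_0^{(r)}-\phi^{(r)}\|_\infty\le CK^{r-q}$ for $r=0,\ldots,q-2$.*

The second is an elementary version of the usual comparison of norms for piece-wise polynomials (see, for example, Huang (2003)).

**Lemma 2.** *Under (A1) and (A3), with probability tending to one,*
$$\|s^{(r)}\|_\infty^2\le\frac{CK^{2r+1}}{n}\sum_{i=1}^n s(t_i)^2\quad\text{for all }s\in\mathcal S\text{ and }r=0,\ldots,q-2. \tag{3.1}$$

*Proof:* Let $\boldsymbol v(u)=(1,u,\ldots,u^{q-1})^\top$. On $I_j=[\xi_j,\xi_{j+1}]$, of length $\ell_j$, put $\boldsymbol v_j(t)=\boldsymbol v((t-\xi_j)/\ell_j)$, and define the $q\times q$ matrix
$$\boldsymbol G_j=\frac1{n\ell_j}\sum_{i:\,t_i\in I_j}\boldsymbol v_j(t_i)\boldsymbol v_j(t_i)^\top .$$
Then $\mathrm E\boldsymbol G_j\succeq g_0\int_0^1\boldsymbol v(u)\boldsymbol v(u)^\top du\succeq2c\boldsymbol I$ for a fixed $c>0$, and each entry of $\boldsymbol G_j$ has variance at most $g_1/(n\ell_j)$. Summing Chebyshev's inequality over $j$ gives
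$$\mathrm P\Big(\max_j\|\boldsymbol G_j-\mathrm E\boldsymbol G_j\|>c\Big)\le CK^2/n\to0 .$$
Outside this event, every $\boldsymbol G_j\succeq c\boldsymbol I$. If $s=\boldsymbol a^\top\boldsymbol v_j$ on $I_j$, then $\sum_is(t_i)^2\ge cn\ell_j\|\boldsymbol a\|^2$, while $|s^{(r)}|\le C\ell_j^{-r}\|\boldsymbol a\|$ on $I_j$. Since $\ell_j\ge1/(MK)$, (3.1) follows. $\square$

The expansion (3.2) below is Theorem 4 of Meyer (2018a).

**Theorem 1.** *Under (A1)–(A6), with probability tending to one, $(\hat f,\hat{\boldsymbol\beta})=(\tilde f,\tilde{\boldsymbol\beta})$ and $J_n=\{1,\ldots,m\}$. Moreover,*
$$\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)=\sqrt n\,[\boldsymbol W^\top(\boldsymbol I-\boldsymbol P_{J_n})\boldsymbol W]^{-1}\boldsymbol W^\top(\boldsymbol I-\boldsymbol P_{J_n})\boldsymbol\varepsilon+o_p(1), \tag{3.2}$$
*and*
$$\hat{\boldsymbol\beta}-\boldsymbol\beta=O_p(n^{-1/2}),\qquad\frac1n\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2=O_p\Big(\frac Kn+K^{-2q}\Big). \tag{3.3}$$

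*Proof:* Put $d_n=K+nK^{-2q}$, which is $o(n^{1/2})$ by (A3). Write $\boldsymbol W=\boldsymbol H+\boldsymbol U$, where $\boldsymbol H$ has rows $\boldsymbol h(t_i)^\top$. Given $\boldsymbol t$, the rows of $\boldsymbol U$ are independent and centered. So for matrices $\boldsymbol A$ depending only on $\boldsymbol t$, and $\boldsymbol B$ depending only on $(\boldsymbol t,\boldsymbol W)$,
$$\mathrm E(\|\boldsymbol A\boldsymbol U\|^2\,|\,\boldsymbol t)\le\mathrm{tr}(\Sigma_1)\|\boldsymbol A\|^2,\qquad\mathrm E(\|\boldsymbol B\boldsymbol\varepsilon\|^2\,|\,\boldsymbol t,\boldsymbol W)=\sigma^2\|\boldsymbol B\|^2. \tag{3.4}$$
It follows that
$$\|\boldsymbol P\boldsymbol U\|^2,\quad\|\boldsymbol P\boldsymbol\varepsilon\|^2,\quad\|\boldsymbol Q\boldsymbol H\|^2,\quad\|\boldsymbol Q\boldsymbol\theta\|^2\quad\text{are all }O_p(d_n).$$
For the first two we use (3.4) and $\|\boldsymbol P\|^2=\mathrm{rank}(\boldsymbol P)\le K+q-2$, and for the last two we use Lemma 1.

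*The unconstrained fit has the expansion.* We have $\boldsymbol Q\boldsymbol W=\boldsymbol U+\boldsymbol R$, where $\boldsymbol R=\boldsymbol Q\boldsymbol H-\boldsymbol P\boldsymbol U$ satisfies $\|\boldsymbol R\|^2=O_p(d_n)$. The law of large numbers for $\boldsymbol U^\top\boldsymbol U/n$ gives
$$\frac1n\boldsymbol W^\top\boldsymbol Q\boldsymbol W=\frac1n(\boldsymbol U+\boldsymbol R)^\top(\boldsymbol U+\boldsymbol R)\xrightarrow{p}\Sigma\succeq\Sigma_0. \tag{3.5}$$
We may therefore work on the event that this matrix is invertible and (3.1) holds. On that event the unconstrained estimator is unique, and the normal equations give
$$\tilde{\boldsymbol\beta}=(\boldsymbol W^\top\boldsymbol Q\boldsymbol W)^{-1}\boldsymbol W^\top\boldsymbol Q\boldsymbol y,\qquad\tilde{\boldsymbol\theta}=\boldsymbol P(\boldsymbol y-\boldsymbol W\tilde{\boldsymbol\beta}).$$
By (3.4) with $\boldsymbol A=(\boldsymbol Q\boldsymbol\theta)^\top$ and the Cauchy–Schwarz inequality,
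$$\boldsymbol W^\top\boldsymbol Q\boldsymbol\theta=\boldsymbol U^\top\boldsymbol Q\boldsymbol\theta+\boldsymbol R^\top\boldsymbol Q\boldsymbol\theta=O_p(d_n^{1/2})+O_p(d_n)=o_p(n^{1/2}).$$
Also, $\boldsymbol W^\top\boldsymbol Q\boldsymbol\varepsilon=O_p(n^{1/2})$ by (3.4) and (3.5). Hence
$$\tilde{\boldsymbol\beta}-\boldsymbol\beta=(\boldsymbol W^\top\boldsymbol Q\boldsymbol W)^{-1}\boldsymbol W^\top\boldsymbol Q\boldsymbol\varepsilon+o_p(n^{-1/2})=O_p(n^{-1/2}). \tag{3.6}$$

*The unconstrained fit is feasible.* Let $f_0$ be the approximation to $f$ from Lemma 1, with vector of values $\boldsymbol\theta_0=\boldsymbol P\boldsymbol\theta_0$. Since $\|\boldsymbol W\|=O_p(n^{1/2})$,
$$\|\tilde{\boldsymbol\theta}-\boldsymbol\theta_0\|\le\|\boldsymbol\theta-\boldsymbol\theta_0\|+\|\boldsymbol P\boldsymbol\varepsilon\|+\|\boldsymbol W(\tilde{\boldsymbol\beta}-\boldsymbol\beta)\|=O_p(d_n^{1/2}). \tag{3.7}$$
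Apply Lemma 2 to $\tilde f-f_0$, and bound $f_0-f$ by Lemma 1. For $r\le q-2$ this gives
$$\|\tilde f^{(r)}-f^{(r)}\|_\infty^2=O_p\Big(\frac{K^{2q-3}d_n}{n}+K^{-4}\Big)=O_p\Big(\frac{K^{2q-2}}n+K^{-3}\Big)=o_p(1).$$
By (A5a), all entries of $\boldsymbol\alpha(\tilde f)$ are then positive with probability tending to one. When they are, the unique unconstrained minimizer is also the constrained minimizer, $J_n=\{1,\ldots,m\}$, and $\boldsymbol I-\boldsymbol P_{J_n}=\boldsymbol Q$. Now (3.2) and (3.3) follow from (3.6), (3.7), and $\|\boldsymbol\theta-\boldsymbol\theta_0\|^2=O(d_n)$. $\square$

For $K$ of order $n^{1/(2q+1)}$, (3.3) gives the optimal rate $n^{-2q/(2q+1)}$ for $\hat{\boldsymbol\theta}$ and for the fitted mean $\hat{\boldsymbol\theta}+\boldsymbol W\hat{\boldsymbol\beta}$. Together with (3.5), this also recovers Theorem 2, Corollary 1, and Theorem 3 of Meyer (2018a).

## 4. Inference for the Linear Term

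Because $J_n$ depends on the errors, a limit distribution cannot be read from (3.2) alone. The proof above supplies one.

**Corollary 1.** *Under (A1)–(A6), $\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{d}N(\boldsymbol 0,\sigma^2\Sigma^{-1})$ and $n[\boldsymbol W^\top(\boldsymbol I-\boldsymbol P_{J_n})\boldsymbol W]^{-1}\xrightarrow{p}\Sigma^{-1}$.*

*Proof:* By (3.4), $\boldsymbol W^\top\boldsymbol Q\boldsymbol\varepsilon=\boldsymbol U^\top\boldsymbol\varepsilon+\boldsymbol R^\top\boldsymbol\varepsilon=\boldsymbol U^\top\boldsymbol\varepsilon+O_p(d_n^{1/2})$. The first term is a sum of $n$ independent, identically distributed, centered vectors with covariance $\sigma^2\Sigma$. The result follows from the central limit theorem, (3.5), (3.6), and the first assertion of Theorem 1. $\square$

## 5. Discussion

The original proof identifies the edges of the cone and derives a formula for $\hat{\boldsymbol\beta}$ on each face. It then obtains a rate for the constrained fit from the Karush–Kuhn–Tucker conditions, separates that rate into rates for the two components, and shows for each shape that no two adjacent indices are missing from $J_n$. Only then is the least-squares calculation carried out, with a projection that depends on the responses. Here the least-squares calculation comes first, with a projection that depends only on $\boldsymbol t$. Lemma 2 and (3.7) replace all five preliminary steps, for all shapes at once.

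Theorem 1 also settles a delicate point in the original argument. Omitting the index of $\xi_j$ from $J$ forces $s^{(q-2)}(\xi_j)=0$, which is different from deleting a knot. For $K$ of order $n^{1/(2q+1)}$, applying (3.1) to $s-f_0$ shows that a single such omission makes $\|(\boldsymbol I-\boldsymbol P_J)\boldsymbol\theta\|^2$ at least of order $nK^{3-2q}$, that is, of order $K^4$. The bound $O_p(K)$ used in Meyer (2018a) thus needs more than the retention of every other index. It holds because all indices are retained with probability tending to one.

Like the original theorem, our result requires the constraints to hold strictly. It makes no claim about functions with flat stretches under monotonicity, or linear stretches under convexity.

## Appendix

### A. Proofs

*Proof of Lemma 1:* The construction is the local approximation by moments of Birkhoff (1967) and de Boor (1968). Taylor's formula gives
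$$\phi(t)=\pi(t)+\frac1{(q-1)!}\int_0^1(t-z)_+^{q-1}\phi^{(q)}(z)\,dz,$$
with $\pi$ a polynomial of degree less than $q$. For each knot interval, fix $q$ consecutive knots that include its endpoints. For $z$ in that interval, call them $z_1<\cdots<z_q$, and let $L_l(z)=\prod_{k\ne l}(z-z_k)/(z_l-z_k)$ be the Lagrange weights. By (A3), $z_q-z_1\le qM/K$ and $|L_l(z)|\le(qM^2)^{q-1}$.

Define $\phi_0$ by replacing $(t-z)_+^{q-1}$ with $\sum_lL_l(z)(t-z_l)_+^{q-1}$ in Taylor's formula. Then $\phi_0$ is $\pi$ plus a linear combination of the functions $(t-\xi_j)_+^{q-1}$, so $\phi_0\in\mathcal S$. With $\nu=q-1-r\ge1$,
$$\phi^{(r)}(t)-\phi_0^{(r)}(t)=\frac1{\nu!}\int_0^1\Big[(t-z)_+^\nu-\sum_{l=1}^qL_l(z)(t-z_l)_+^\nu\Big]\phi^{(q)}(z)\,dz .$$
If $t\notin[z_1,z_q]$, then $w\mapsto(t-w)_+^\nu$ is a polynomial of degree less than $q$ on $[z_1,z_q]$, so the interpolation is exact and the bracket vanishes. Otherwise $|z-t|\le qM/K$, and the bracket is at most $CK^{-\nu}$ in absolute value. The integral is therefore bounded by $CK^{-\nu-1}=CK^{r-q}$, uniformly in $t$. $\square$
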